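# How Many Matches Does the Cluster Bootstrap Need? Sharp Thresholds for Matching Estimators in a Random-Effects Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to assess a matching estimator in a clustered study is to resample the clusters and match again. For independent units, this bootstrap is known to work when the number of matches $M$ grows faster than logarithmically. We show that the guarantee does not survive clustering. We study the average treatment effect on the treated in a random-intercept model with $R\to\infty$ clusters of mixed Poisson size with mean $n\to\infty$, matching on unit-level covariates with an accurate bias correction. When treatment is assigned to units, the cluster bootstrap is consistent if and only if $M/n^{1/2}\to\infty$ when ties are broken, and if and only if $M/n^{1/4}\to\infty$ when ties are kept. For $M$ of smaller order it gets the rate of convergence wrong, although the estimator is asymptotically linear for every diverging $M$. If $n=O(R^a)$ with $a<1$, the smallest $M$ at which some tie rule succeeds has order $\log n/\log\log n$. When treatment is assigned to clusters, the estimator is asymptotically linear even for fixed $M$, yet with fixed $M$ and broken ties the bootstrap undercovers.

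## 1 Introduction

### 1.1 Resampling Clusters in Matched Studies

Evaluations of conservation, health and education policies often compare units that are nested in larger groups. Cui et al. (2022), for example, compare fishing regulations across 9987 sites in 215 marine protected areas. They impute each missing potential outcome from $M=3$ nearest neighbors.

The most direct route to a confidence interval is the cluster bootstrap (Davison and Hinkley, 1997): draw clusters with replacement and repeat the analysis, matching included. Cui et al. instead keep the original matches, write the estimator as a sum of regression-adjusted terms, and resample these terms by cluster. They do so because of the counterexample of Abadie and Imbens (2008), which concerns independent units and a single match.

There are two reasons to hope that their bootstrap theorem could be strengthened to cover the ordinary cluster bootstrap. The counterexample is driven by fluctuations in the number of times a unit is matched, and these fluctuations average out within a large cluster. The counterexample is also known to disappear when $M$ grows. This paper determines, in a version of their model, exactly how far that hope is justified.

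### 1.2 Previous Work: Bootstrap Inference for Matching Estimators

Abadie and Imbens (2006, 2011) developed the large sample theory for fixed $M$ and introduced bias correction. Hanson and Sunderam (2012) gave an analytic variance estimator that allows clustering. In the example of Abadie and Imbens (2008), the bootstrap variance has the correct order and the wrong constant.

Three repairs for independent units are relevant here. Otsu and Rai (2017) resample a linear form without matching again, and this is the method that Cui et al. extend. Walsh et al. (2021) use resamples so small that repeated observations vanish. Lin and Han (2024), whose work is closest to ours, build on the diverging-$M$ theory of Lin et al. (2023). With $N$ independent units, broken ties and a suitable bias correction, they prove that the ordinary bootstrap is consistent if $M\to\infty$, $M\log N/N\to0$ and $\log(N/M)/M\to0$. They conclude that the failure is caused by fixing $M$. We know of no corresponding result for resampling clusters.

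### 1.3 Our Contribution: Thresholds in Terms of Cluster Size

We derive the limit law of the cluster bootstrap for fixed or diverging $M$, under Assumptions 1 and 2 below. With unit-level treatment and mean cluster size $n$, the conclusions are as follows.

| Treatment of tied controls | Matches needed for consistency |
|---|---|
| Break ties and use exactly $M$ copies | $M/n^{1/2}\to\infty$, necessary and sufficient |
| Keep every tied copy | $M/n^{1/4}\to\infty$, necessary and sufficient |
| Best tie rule, when $n=O(R^a)$ with $a<1$ | order $\log n/\log\log n$ |

The mechanism is easiest to see when $M=1$. In the original sample, the treated and control units of a cluster receive nearly equal total weight, so its random effect cancels. A cluster drawn twice supplies twice as many treated units. Its duplicated controls occupy the same locations as before and attract no additional matches. The random effect therefore reappears, and the bootstrap variance is inflated by a factor of order $n$. A renewal argument shows how quickly this imbalance shrinks as $M$ grows.

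Section 2 sets out the model, and Section 3 gives the limit law. Section 4 derives the thresholds and treats cluster-level assignment. Section 5 considers arbitrary tie rules and other resampling schemes, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Notation, assumptions and estimands

### 2.1 Clustered Data

There are $R$ clusters of expected size $n$, and $N=nR$. Throughout, $R\to\infty$, $n\to\infty$ and $M/N\to0$. Unit $i$ belongs to cluster $r(i)$ and has covariates $S_i\in\mathbb R^k$, treatment $A_i\in\{0,1\}$ and outcome $Y_i=Y_i(A_i)$. Fix $p\in(0,1)$ and let $q=1-p$.

**Assumption 1.** The following laws and functions do not change with $R$.

(i) The pairs $(t_r,c_r)$ are i.i.d., bounded and nonnegative, with $Et_r=Ec_r=1$. Given these pairs, the numbers of treated and control units in the clusters are independent Poisson variables with means $npt_r$ and $nqc_r$.

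(ii) Given the pairs and counts, the $S_i$ are independent with densities $f_{A_i}$. Both $f_0$ and $f_1$ are continuous and positive on a common compact convex support $\mathbb S$.

(iii) $Y_i(a)=\mu_a(S_i)+e_i$, where $\mu_a$ is bounded and $e_i=\alpha_{r(i)}+\epsilon_i$. The sequences $(\alpha_r)$ and $(\epsilon_i)$ are each i.i.d., and are independent of each other and of the variables in (i) and (ii). They have mean zero, finite fourth moments and positive variances $\sigma_\alpha^2$ and $\sigma_\epsilon^2$.

Part (iii) is the outcome model of Cui et al. with homoskedastic errors and no cluster-level covariate. We call the assignment *unit-level* if $t_r=c_r$, and *cluster-level* if $t_rc_r=0$. Cui et al. consider both designs. Their conditions on cluster size hold with probability tending to one if $t_r+c_r$ is bounded away from zero, $n/\log R\to\infty$ and $n=O(R)$.

The estimand is the average treatment effect on the treated, $\tau=\int(\mu_1-\mu_0)f_1$.

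### 2.2 Resampled Data

A resample is a vector $m=(m_1,\dots,m_R)$ of cluster multiplicities, drawn independently of the data. Unit $i$ has multiplicity $\xi_i=m_{r(i)}$ and is *retained* if $\xi_i\ge1$. For a retained treated unit $i$, let $j(i,1),\dots,j(i,M)$ be its nearest distinct retained controls, ordered by Euclidean distance.

A *tie rule* maps the multiplicities $(x_1,\dots,x_M)$ of these controls to a probability vector $(\omega_1,\dots,\omega_M)$. It must give equal weights when every $x_l=1$. Put $U_l=x_1+\dots+x_l$ and $T=\min\{l:U_l\ge M\}$. The two standard rules are
$$
\text{Rule B:}\quad \omega_l=\frac{\min\{x_l,(M-U_{l-1})_+\}}{M},
\qquad
\text{Rule K:}\quad \omega_l=\frac{x_l\,1\{l\le T\}}{U_T}.
$$
Rule B breaks ties, as in Lin and Han (2024). Rule K keeps all copies tied with the $M$th match, as the R package `Matching` does by default (Sekhon, 2011). The rules agree when $M=1$.

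With $a_i=\xi_i/\sum_{i':A_{i'}=1}\xi_{i'}$, the bias-corrected matching estimator is
$$
\hat\tau(m)=\sum_{i:A_i=1}a_i\Big[Y_i-\hat\mu_0(S_i)-\sum_{l=1}^M\omega_l\big\{Y_{j(i,l)}-\hat\mu_0(S_{j(i,l)})\big\}\Big].
$$
We set it to zero if it is undefined, an event whose probability tends to zero. The original estimator is $\hat\tau=\hat\tau(1,\dots,1)$. The *$b$-out-of-$R$ bootstrap* takes $m$ to be multinomial with $b$ draws and equal probabilities. The *cluster bootstrap* is the case $b=R$, for which we write $\hat\tau^*=\hat\tau(m)$.

**Assumption 2.** In the original sample and in the resample, the regression $\hat\mu_0$, refitted or not, satisfies
$$
\mathrm{Lip}(\hat\mu_0-\mu_0)\,\{M/(nb)\}^{1/k}=o_p\{(nb)^{-1/2}\}.
$$
Here $\mathrm{Lip}$ is the Lipschitz constant, and $b=R$ except in a $b$-out-of-$R$ resample.

For fixed $M$, this is the rate that Cui et al. require of derivatives in their Assumption 6. It holds trivially if $\mu_0$ is known, or if $\mu_0$ is constant and no correction is made. The failures below are therefore not caused by matching bias.

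Let $P^*$ denote probability given the data. A resampling scheme is *consistent* if
$$
\sup_x\big|P^*\{\hat\tau(m)-\hat\tau\le x\}-P(\hat\tau-\tau\le x)\big|\stackrel p\to0.
$$

## 3 Large Sample Properties

We first measure how far a control's expected weight is from being proportional to its multiplicity. Let $G$ be a law on $\{1,2,\dots\}$ with mean $\nu_G$, and let $\xi_1,\dots,\xi_M$ be i.i.d. from $G$. For $x\ge1$ define
$$
\gamma_G(x)=\sum_{l=1}^M E\,\omega_l(\xi_1,\dots,\xi_{l-1},x,\xi_{l+1},\dots,\xi_M),
\qquad
\delta_G(x)=x-\nu_G\gamma_G(x),
$$
and set $\gamma_G(0)=\delta_G(0)=0$. Then $0\le\gamma_G\le M$, $E\gamma_G(\xi_1)=1$ and $E\delta_G(\xi_1)=0$.

Let $\zeta$ be Poisson with mean one. Let $F$ be its law given $\zeta\ge1$, which has mean $\nu=\mathrm e/(\mathrm e-1)<1.6$. Put
$$
d_M=E\delta_F(\zeta)^2,\qquad \kappa_M=E\{\zeta\,\delta_F(\zeta)\}.
$$

With $w=f_1/f_0$, the contribution of cluster $r$ is $\Psi_r=\Psi_{r1}-\Psi_{r0}$, where
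$$
\Psi_{r1}=\frac1{np}\sum_{r(i)=r,\,A_i=1}\{\mu_1(S_i)-\mu_0(S_i)-\tau+e_i\},
\qquad
\Psi_{r0}=\frac1{nq}\sum_{r(i)=r,\,A_i=0}w(S_i)e_i .
$$
Given $(t_r,c_r,\alpha_r)$, the mean of $\Psi_r$ is $(t_r-c_r)\alpha_r$. Writing $\sigma^2=\sigma_\alpha^2+\sigma_\epsilon^2$, its unconditional variance is
$$
v_N=\sigma_\alpha^2E(t_r-c_r)^2+\frac Vn,
\qquad
V=\frac{\mathrm{Var}_{f_1}(\mu_1-\mu_0)+\sigma^2}{p}+\frac{\sigma^2}{q}\int\frac{f_1^2}{f_0}.
$$
The bootstrap replaces $v_N$ by
$$
s_N^2=v_N+\sigma_\alpha^2\big[\,2\kappa_ME\{(t_r-c_r)c_r\}+d_MEc_r^2\,\big].
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that Rule B or K is used.*

*(i) We have $\hat\tau-\tau=O_p(\sqrt{v_N/R})$. If $M\to\infty$ or $P(t_r\ne c_r)>0$, then*
$$
\sqrt{R/v_N}\,(\hat\tau-\tau)=(Rv_N)^{-1/2}\sum_{r=1}^R\Psi_r+o_p(1)\stackrel d\to N(0,1).
$$

*(ii) Whether or not $M$ diverges,*
$$
\sup_x\big|P^*\{\sqrt R(\hat\tau^*-\hat\tau)\le s_Nx\}-\Phi(x)\big|\stackrel p\to0 .
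$$

*(iii) We have $d_M>0$ for every $M$. As $M\to\infty$,*
$$
d_M\sim\frac{3}{4M^2}\quad\text{under Rule B},\qquad d_M\sim\frac{47}{4M^4}\quad\text{under Rule K}.
$$

The proof is in Section S2.

## 4 Consistency of the Cluster Bootstrap

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with unit-level assignment, and that Rule B or K is used. Then $\sqrt N(\hat\tau-\tau)$ is tight, and it converges to $N(0,V)$ if $M\to\infty$. The bootstrap law of $\sqrt N(\hat\tau^*-\hat\tau)$ is within Kolmogorov distance $o_p(1)$ of*
$$
N\big(0,\;V+n\,d_M\,\sigma_\alpha^2Ec_r^2\big).
$$
*The cluster bootstrap is consistent if and only if*
$$
M/n^{1/2}\to\infty\quad\text{under Rule B},\qquad M/n^{1/4}\to\infty\quad\text{under Rule K}.
$$
*The same thresholds hold for the matching estimator of the average treatment effect, provided that $p\ne1/2$ and $\hat\mu_1$ also satisfies Assumption 2.*

For example, take $n=R$ and $M$ of order $n^{1/3}$. This choice meets the growth conditions on $M$ of Lin and Han (2024), and the estimator is asymptotically linear. With broken ties, the percentile interval is too long by a factor of order $n^{1/6}$. With kept ties, it is asymptotically exact. The two rules give the same estimate on the original data.

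Under cluster-level assignment the random effects do not cancel. By Theorem 1(i), the rate is then $\sqrt R$, rather than the square root of the number of treated units that appears in Theorem 2 of Cui et al. (2022). The bootstrap now finds the correct rate, but it can understate the variance.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with cluster-level assignment, and that Rule B is used. The cluster bootstrap is consistent if and only if $M\to\infty$. For every fixed $M$,*
$$
\frac{s_N^2}{v_N}\to1-(2\kappa_M-d_M)\frac{Ec_r^2}{Et_r^2+Ec_r^2}<1 .
$$
*For $M=1$ and equal expected cluster sizes, that is, $pt_r+qc_r=1$, the limit is $q+p/(\mathrm e-1)$.*

In the last case, a nominal 95% percentile interval has limiting coverage 91.0% when $p=0.6$. This falls to 86.5% as $p\to1$. Large clusters thus make the estimator asymptotically linear even with one match, but they do not repair the bootstrap.

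Theorems 2 and 3 are proved in Section S3.

## 5 Extension to other tie rules and resampling schemes

Keeping ties lowers the threshold from $n^{1/2}$ to $n^{1/4}$. The next theorem finds how much further any tie rule can lower it.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with unit-level assignment.*

*(i) If $n=O(R)$ and $M\le\log n/(2\log\log n)$, the cluster bootstrap is inconsistent for every sequence of tie rules. In fact, $P^*(\sqrt N|\hat\tau^*-\hat\tau|\le x)\stackrel p\to0$ for every $x$.*

*(ii) If $n=O(R^a)$ for some $a<1$ and $M=\lceil5\log n/\log\log n\rceil$, the cluster bootstrap is consistent under the tie rule (S9).*

Rule (S9) is a truncated and corrected version of the unbiased ratio estimator of Hartley and Ross (1954).

One may instead draw fewer clusters, a standard remedy for bootstrap failure (Politis and Romano, 1994; Bickel et al., 1997). One may also avoid duplicates altogether. A *half sample* takes the $m_r$ to be i.i.d. Bernoulli$(1/2)$, in the spirit of McCarthy (1969).

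**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that Rule B or K is used.*

*(i) Let the assignment be unit-level and $M$ be fixed. If $b\le R$, $b/\sqrt R\to\infty$ and $bn/R\to\infty$, then the $b$-out-of-$R$ bootstrap satisfies $P^*\{\sqrt{nb}\,|\hat\tau(m)-\hat\tau|\le x\}\stackrel p\to0$ for every $x$.*

*(ii) Half-sampling is consistent if $M\to\infty$, however slowly, or if $P(t_r\ne c_r)>0$.*

Thus the usual condition $b/R\to0$ is not enough. If $n\ge\sqrt R$, part (i) excludes every $b\le R$ of larger order than $\sqrt R$. When $b$ is of smaller order than $\sqrt R$, no cluster is repeated with probability tending to one, and the method reduces to subsampling.

Theorems 4 and 5 are proved in Section S4.

## 6 Discussion

In this model, the decision of Cui et al. to avoid matching again matters more than the independent-data counterexample suggests. With unit-level treatment and any fixed $M$, the ordinary cluster bootstrap under Rule B or K gives intervals of length $R^{-1/2}$ for an estimator whose error is $O_p(N^{-1/2})$. Keeping the original matches makes each cluster's weight linear in its multiplicity, so the imbalance never arises. An analyst who wants to repeat the matching can use half samples with a diverging $M$, which is valid under both designs.

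The model has restrictions. Cluster sizes are conditionally Poisson, the covariate law depends only on the treatment arm, and the distance contains no continuous cluster-level covariate. The counterexamples apply to any larger model that contains this one, but we have not proved sufficiency of the thresholds in such models. Our results concern the bootstrap distribution, not its second moment. We also leave open the average treatment effect at $p=1/2$, where the leading imbalance cancels, and the best constant in Theorem 4.

# Supplementary Material

The letter $C$ denotes a positive constant that may change from line to line. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the resample. By passing to subsequences, we may assume that $M$ is constant or tends to infinity. We put $\theta=1$ under Rule B and $\theta=2$ under Rule K.

## S1 Preliminary Results

### S1.1 Geometry of the matches

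Part (b) of the first lemma is a weighted version of the density ratio consistency of Lin et al. (2023).

**Lemma 1.** *Take independent treated points from $f_1$ and $n_0\ge2$ control points $s_j$ from $f_0$. Give the treated points fixed weights $a_i\ge0$ with $\sum a_i=1$ and $\sum a_i^2\le D/n_0$. For $L\le n_0$, let $J_L(i)$ be the set of the $L$ controls nearest to treated point $i$, and let $\rho_L(i)$ be the distance to the $L$th. Put $\pi_L(j)=L^{-1}\sum_ia_i1\{j\in J_L(i)\}$.*

*(a) We have $E\rho_L(i)^k\le CL/n_0$ and*
$$
E\sum_{i,i'}a_ia_{i'}1\{J_L(i)\cap J_L(i')\ne\emptyset\}\le(C+D)L/n_0 .
$$

*(b) We have $n_0E\sum_j\{\pi_L(j)-w(s_j)/n_0\}^2\le D/L+\vartheta(L,n_0)$. The function $\vartheta$ is bounded, and it tends to zero when $L\to\infty$ and $L/n_0\to0$.*

*Proof.* Let $P_a$ be the law with density $f_a$. By convexity, a ball centered in $\mathbb S$ with radius $\rho\le\mathrm{diam}\,\mathbb S$ has $P_a$-mass between $\rho^k/C$ and $C\rho^k$. The ball of radius $\rho_L(i)$ about point $i$ has expected $P_0$-mass $L/(n_0+1)$, which gives the first bound. If two lists intersect, their treated points are within $2\max\{\rho_L(i),\rho_L(i')\}$ of each other. For $i\ne i'$ this has probability at most $CE\rho_L(i)^k$. The diagonal terms contribute at most $D/n_0$, proving (a).

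For (b), let $\mathcal A_j\subset\mathbb S$ be the set of points that have $s_j$ among their $L$ nearest controls. Given the controls, $\pi_L(j)$ has mean $P_1(\mathcal A_j)/L$ and variance at most $DP_1(\mathcal A_j)/(n_0L^2)$. Since $\sum_jP_1(\mathcal A_j)=L$, the bound holds with
$$
\vartheta=E\{n_0P_1(\mathcal A_1)/L-w(s_1)\}^2 .
$$
Condition on an interior point $s_1=s$. Let $\upsilon$ be the volume of the unit ball, and define $h$ by $n_0f_0(s)\upsilon h^k=L$. Then
$$
\frac{n_0P_1(\mathcal A_1)}{L}=\frac1{\upsilon f_0(s)}\int1\{s+hy\in\mathcal A_1\}f_1(s+hy)\,dy .
$$
A point $s+hy\in\mathbb S$ lies in $\mathcal A_1$ when fewer than $L$ other controls fall within distance $h\|y\|$ of it. That count is binomial with mean at least $L\|y\|^k/C$. By Chernoff's bound, the indicator has $L^2$ norm at most $C\exp(-\|y\|^k/C)$.

In the stated limit, the mean of the count is $L\|y\|^k\{1+o(1)\}$. The indicator therefore converges in $L^2$ to $1\{\|y\|<1\}$ whenever $\|y\|\ne1$. Minkowski's inequality and dominated convergence, first in $y$ and then in $s$, give both claims about $\vartheta$. ∎

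### S1.2 An exact decomposition

Let $m$ be the vector of ones, a half sample, or a $b$-out-of-$R$ resample with $b\le R$, $b\to\infty$ and $M=o(nb)$. The tie rule is arbitrary. Let $\mathcal G$ be generated by all the $(t_r,c_r,\alpha_r,m_r)$.

Given $\mathcal G$, the retained controls are a superposition of independent Poisson processes. Their number $n_0$ is Poisson with mean $nq\sum_rc_r1\{m_r>0\}$, and their locations are i.i.d. from $f_0$. Their *marks* $(\xi_j,e_j)$ are i.i.d. and independent of the locations. Each mark is distributed as $(m_r,\alpha_r+\epsilon)$, with $r$ drawn proportionally to $c_r1\{m_r>0\}$. The treated units have the analogous description and are conditionally independent of the controls.

Let $F_N$ be the conditional law of a control's multiplicity, and let $\nu_N$ be its mean. Define
$$
\bar\alpha_t=\frac{\sum_rm_rt_r\alpha_r}{\sum_rm_rt_r},\qquad
\bar\alpha_c=\frac{\sum_rm_rc_r\alpha_r}{\sum_rm_rc_r},\qquad
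\Delta=\frac{\sum_r\delta_{F_N}(m_r)c_r\alpha_r}{\sum_rm_rc_r}.
$$
We have $E\sum m_r^2\le2b$. By Chebyshev's inequality, both denominators are $\{1+o_p(1)\}\sum Em_r$. The Cauchy–Schwarz inequality then shows that $n_0$ has exact order $nb$ in probability. Moment calculations give
$$
n_0\sum a_i^2=O_p(1),\qquad E(e_j^4\mid\mathcal G)=O_p(1),\qquad \bar\alpha_t,\bar\alpha_c=O_p(b^{-1/2}).
$$

Replacing $\hat\mu_0$ by $\mu_0$ changes $\hat\tau(m)$ by at most $\mathrm{Lip}(\hat\mu_0-\mu_0)\sum_ia_i\rho_M(i)$. This is $o_p\{(nb)^{-1/2}\}$ by Lemma 1(a) and Assumption 2. We therefore take $\hat\mu_0=\mu_0$ from now on.

The imputed residual $\hat e_i=\sum_l\omega_le_{j(i,l)}$ has conditional mean $E\{\gamma_{F_N}(\xi_j)e_j\mid\mathcal G\}=\bar\alpha_c-\Delta$, whatever the locations. Hence
$$
\hat\tau(m)-\tau=(\bar\alpha_t-\bar\alpha_c)+\Delta+E_1-E_0, \tag{S1}
$$
where
$$
E_1=\sum_ia_i\{\mu_1(S_i)-\mu_0(S_i)-\tau+e_i-\bar\alpha_t\},\qquad
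E_0=\sum_ia_i(\hat e_i-\bar\alpha_c+\Delta).
$$
The numerator of $E_1$ is a conditionally centered compound Poisson sum, so $E_1=O_p\{(nb)^{-1/2}\}$.

Suppose that $X_i$ is obtained by applying one $\mathcal G$-measurable function to the marks of $j(i,1),\dots,j(i,M)$. Given $\mathcal G$ and the locations, variables with disjoint lists are independent. Lemma 1(a) therefore gives
$$
\sum_ia_i\{X_i-E(X_i\mid\mathcal G)\}=O_p\Big[\{M\,\mathrm{Var}(X_i\mid\mathcal G)/(nb)\}^{1/2}\Big]. \tag{S2}
$$
Since $\hat e_i^2\le\sum_le_{j(i,l)}^2$, we get $E_0=O_p(M/\sqrt{nb})$. Under unit-level assignment $\bar\alpha_t=\bar\alpha_c$, so for every tie rule
$$
\hat\tau(m)-\tau=\Delta+O_p(M/\sqrt{nb}). \tag{S3}
$$

Now let $m$ be a cluster bootstrap resample, and write $\|G-F\|=\sum_x2^x|G(x)-F(x)|$. By the Efron–Stein inequality, $R^{-1}\sum_rc_r1\{m_r=x\}$ has variance at most $C/R$. Its mean is within $1/R$ of $P(\zeta=x)$, and both numbers are at most $1/x!$. Its expected distance from $P(\zeta=x)$ is thus at most $C\min(R^{-1/2},1/x!)$. Summing over $x$ and normalizing gives
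$$
\|F_N-F\|=O_p(R^{-1/2+\eta})\quad\text{for every }\eta>0. \tag{S4}
$$
The same argument applies to the unweighted frequencies of the $m_r$. It also applies, with weights $2^{x+y}$, to the joint frequencies of $(m_r,m_r')$ for two independent resamples. These converge to the product of two Poisson laws.

### S1.3 The imbalance function

**Lemma 2.** *Let $G_N$ be deterministic laws with $\|G_N-F\|\to0$, and use Rule B or K. For large $N$, we have $|\delta_{G_N}(x)|\le Cx^3M^{-\theta}$ for all $x$ and $M$. If $M$ is fixed, then $\delta_{G_N}(x)\to\delta_F(x)$. If $M\to\infty$, then*
$$
M^\theta\delta_{G_N}(x)\to
\begin{cases}x(x-2)/2&\text{under Rule B},\\ x(x^2-2x-1)/2&\text{under Rule K}.\end{cases}
$$

*Proof.* The claim for fixed $M$ follows from convergence in total variation and convergence of the means. Write $G=G_N$, and let $\xi$ have law $G$. Let $u(j)$ be the probability that a random walk from zero with steps drawn from $G$ visits $j$, so that $u(j)=0$ for $j<0$.

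We first make the classical geometric renewal bound uniform in $N$. We have
$$
(1-z)\sum_ju(j)z^j=\frac1{Q_G(z)},\qquad Q_G(z)=\frac{1-Ez^\xi}{1-z}.
$$
Since $F(1)>0$ and $Q_F(1)=\nu$, the entire function $Q_F$ has no zero in the closed unit disc. It therefore has none in $|z|\le1/\lambda$ for some $\lambda\in(1/2,1)$. On that disc $|Q_G-Q_F|\le\|G-F\|$. For large $N$, Cauchy's estimate gives $|u(j)-u(j-1)|\le C\lambda^j$, and hence
$$
|\nu_Gu(j)-1|\le C\lambda^j\qquad(j\ge0). \tag{S5}
$$

Put $\chi(x)=M^\theta\nu_G\{\gamma_G(1)-\gamma_G(x)/x\}$. The identity $E\gamma_G(\xi)=1$ yields
$$
M^\theta\delta_G(x)=x\big[\chi(x)-E\{\xi\chi(\xi)\}/\nu_G\big]. \tag{S6}
$$
It suffices to show that $|\chi(x)|\le Cx^2$ and to find its limit.

*Rule B.* Summing over the total multiplicity $M-l$ of the nearer controls gives
$$
\gamma_G(x)=M^{-1}\sum_{l\ge1}u(M-l)\min(x,l). \tag{S7}
$$
Thus $\chi(x)=\nu_G\sum_{l\ge1}u(M-l)(1-l/x)_+$. This lies between $0$ and $Cx$, and tends to $(x-1)/2$ as $M\to\infty$.

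*Rule K.* Let $O_y$ be the overshoot when the walk first reaches or exceeds $y$, so that $O_y=-y$ for $y\le0$. Then
$$
\gamma_G(x)/x=\sum_{l\ge1}u(M-l)\,E\{1/(M+O_{l-x})\}.
$$
Put $h(j)=Mj/(M+j)$ and $\psi(y)=Eh(O_y)$. Since $1/(M+j)=1/M-h(j)/M^2$,
$$
\chi(x)=\nu_G\sum_{l\ge1}u(M-l)\{\psi(l-x)-\psi(l-1)\}.
$$
For $y\ge1$, conditioning on the last position below $y$ gives $\psi(y)=\sum_{j=1}^yu(y-j)\beta_j$, where $\beta_j=Eh\{(\xi-j)_+\}\le C2^{-j}$. By (S5),
$$
|\psi(y)-\psi_\infty|\le C\lambda^y,\qquad \psi_\infty=\sum_{j\ge1}\beta_j/\nu_G .
$$
For $y\le0$ we have $0\le\psi(y)\le|y|$. These bounds give $|\chi(x)|\le Cx^2$.

Fix $x$ and let $M\to\infty$. The $l$th difference in the sum is $O(\lambda^l)$ uniformly in $N$. By (S5), we may replace $\nu_Gu(M-l)$ by one at a total cost of $o(1)$. The sum then telescopes:
$$
\chi(x)=\sum_{j=1}^{x-1}h(j)-(x-1)\psi_\infty+o(1).
$$
Here $h(j)\to j$ and $\psi_\infty\to E\{\zeta(\zeta-1)\}/2=1/2$. Hence $\chi(x)\to(x-1)^2/2$.

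Finally, the size-biased version of $F$ is the law of $\zeta+1$. Thus $E\{\xi\chi(\xi)\}/\nu_G$ tends to $1/2$ under Rule B and to $1$ under Rule K. Substitution in (S6) finishes the proof. ∎

### S1.4 Linearization

The next lemma replaces the random number of distinct matches by a fixed number, following the idea of Anscombe (1952).

**Lemma 3.** *Let $(\xi_l,e_l)$ be i.i.d., with $\xi_l\in\{1,2,\dots\}$ and $E2^{\xi_1}+Ee_1^4\le D$. Put $\nu'=E\xi_1$, $\bar e=E(\xi_1e_1)/\nu'$, $L=\lceil M/\nu'\rceil$ and $H_j=\sum_{l\le j}\xi_l(e_l-\bar e)$. Under Rule B or K,*
$$
E\Big(\sum_l\omega_le_l-\bar e-\frac{H_L}{\nu'L}\Big)^2\le CM^{-3/2}, \tag{S8}
$$
*where $C$ depends only on $D$.*

*Proof.* Let $O=U_T-M$, so that $0\le O<\xi_T$. For $\varphi\ge0$, with $u$ the renewal sequence of the $\xi_l$,
$$
E\varphi(\xi_T,e_T)=\sum_{l=1}^Mu(M-l)E\{\varphi(\xi_1,e_1);\xi_1\ge l\}\le E\{\xi_1\varphi(\xi_1,e_1)\}.
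$$
Hence $EO^6$ and $E\{O^2(e_T-\bar e)^2\}$ are bounded. Wald's identity gives $E(U_T-\nu'T)^2\le CM$, so $E|T-L|\le C\sqrt M$. By orthogonality of martingale increments,
$$
E(H_T-H_L)^2=EH_1^2\;E|T-L|\le C\sqrt M .
$$
Under Rule B, $\sum_l\omega_le_l-\bar e=H_T/M-O(e_T-\bar e)/M$. The last term has second moment at most $CM^{-2}$.

Under Rule K, the same quantity is $H_T/M-H_TO/(MU_T)$. The Doob and Marcinkiewicz–Zygmund inequalities give $E|H_T|^3\le CM^{3/2}$. By Hölder's inequality, the last term has second moment at most $CM^{-3}$.

Finally, $|1/M-1/(\nu'L)|\le CM^{-2}$ and $EH_L^2\le CM$. Combining these bounds proves (S8). ∎

**Lemma 4.** *Let $m$ be the vector of ones, a half sample or a cluster bootstrap resample, and put $W_r=m_r/Em_r$. Suppose that the left side of (S8), computed for the control marks given $\mathcal G$, is $O_p(M^{-3/2})$ with $L=\lceil M/\nu_N\rceil$ or with $L=M$. Then*
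$$
\hat\tau(m)-\tau=\frac1R\sum_rW_r\Psi_r+\Delta+o_p(\sqrt{v_N/R})+\varrho_N .
$$
*Here $\varrho_N$ denotes a term that is $O_p(N^{-1/2})$, and is $o_p(N^{-1/2})$ if $M\to\infty$.*

By Lemma 3 and (S4), the hypothesis holds under Rules B and K. For the original sample and for half samples, $F_N$ is concentrated at one, so $\Delta=0$.

*Proof.* For the control marks, $\bar e=\bar\alpha_c$ and $\nu'=\nu_N$. Applying (S2) to the expression inside the square in (S8) gives
$$
E_0=\nu_N^{-1}\sum_j\pi_L(j)\,\xi_j(e_j-\bar\alpha_c)+O_p(M^{-1/4}N^{-1/2}).
$$
The variables $\xi_j(e_j-\bar\alpha_c)$ are conditionally i.i.d., centered and independent of the locations. By Lemma 1(b), replacing $\pi_L(j)$ by $w(S_j)/n_0$ costs $\varrho_N$. The resulting expression is $O_p(N^{-1/2})$, and $n_0\nu_N/(NqEm_r)\stackrel p\to1$. Therefore
$$
E_0=\frac1{Nq}\sum_jW_{r(j)}w(S_j)(e_j-\bar\alpha_c)+\varrho_N .
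$$
Moreover, $(Nq)^{-1}\sum_jW_{r(j)}w(S_j)=R^{-1}\sum_rW_rc_r+O_p(N^{-1/2})$ and $\bar\alpha_c=o_p(1)$. By the definition of $\bar\alpha_c$,
$$
E_0=R^{-1}\sum_rW_r(\Psi_{r0}-c_r\alpha_r)+\varrho_N .
$$
The last two steps, applied to the treated units, give $E_1=R^{-1}\sum_rW_r(\Psi_{r1}-t_r\alpha_r)+o_p(N^{-1/2})$.

It remains to consider $\bar\alpha_t-\bar\alpha_c-R^{-1}\sum_rW_r(t_r-c_r)\alpha_r$. This is zero under unit-level assignment. Otherwise it is $O_p(1/R)$, while $v_N$ is bounded away from zero. Substitution in (S1) completes the proof. ∎

## S2 Proof of Theorem 1

*Part (i).* Given $(t_r,c_r,\alpha_r)$, the variable $\Psi_r-(t_r-c_r)\alpha_r$ is centered compound Poisson. Its second and fourth cumulants are at most $C(1+\alpha_r^2)/n$ and $C(1+\alpha_r^4)/n^3$. Since the law of $(t_r-c_r)\alpha_r$ is fixed, $E\Psi_r^4\le Cv_N^2$. Lemma 4 and Lyapunov's theorem now give the claim. When $P(t_r\ne c_r)>0$, the term $\varrho_N$ is negligible even for fixed $M$, because $n\to\infty$.

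*Part (iii).* Since $\gamma_F\le M$, we have $\delta_F(x)>0$ for large $x$, so $d_M>0$. The first six moments of $\zeta$ are $1,2,5,15,52,203$. Lemma 2 and dominated convergence give, under Rule B,
$$
M^2d_M\to\tfrac14(15-20+8)=\tfrac34,\qquad M\kappa_M\to\tfrac12,
$$
and, under Rule K,
$$
M^4d_M\to\tfrac14(203-208+30+20+2)=\tfrac{47}4,\qquad M^2\kappa_M\to\tfrac32 .
$$

*Part (ii).* The variable $\delta_F(\zeta)$ is centered, is not identically zero, and vanishes at $\zeta=0$. It is therefore not a multiple of $\zeta-1$, so $\kappa_M^2<d_M$. Together with the limits above, this gives $\sup_M\kappa_M^2/d_M<1$. With $\zeta$ independent of the data, it follows that
$$
s_N^2=E\{(\zeta-1)\Psi_r+\delta_F(\zeta)c_r\alpha_r\}^2\ge(v_N+M^{-2\theta})/C .
$$
In particular, $\varrho_N=o_p(s_N/\sqrt R)$ for both fixed and diverging $M$.

Apply Lemma 2 along subsequences on which the frequencies in and after (S4) converge almost surely. Dominated convergence gives
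$$
R^{-1}\sum_r\{\delta_{F_N}(m_r)-\delta_F(m_r)\}^2=o_p(M^{-2\theta}).
$$
The $\alpha_r$ are centered and independent of all the $(c_r,m_r)$. A conditional variance calculation therefore yields $\Delta=R^{-1}\sum_r\delta_F(m_r)c_r\alpha_r+o_p(s_N/\sqrt R)$. Subtracting the two expansions from Lemma 4,
$$
\frac{\sqrt R(\hat\tau^*-\hat\tau)}{s_N}=Z(m)+o_p(1),\qquad
Z(m)=\frac1{s_N\sqrt R}\sum_r\{(m_r-1)\Psi_r+\delta_F(m_r)c_r\alpha_r\}.
$$

We finish with the two-copy argument of Hoeffding (1952). Let $m'$ be an independent resample. Given $(m,m')$, the vector $(Z(m),Z(m'))$ is a sum of independent centered vectors. Each entry of its covariance matrix is an average over $r$ of a function of $(m_r,m_r')$ bounded by $C2^{m_r+m_r'}$. By the joint version of (S4), this matrix is within $o_p(1)$ of its value under independent Poisson multiplicities. That value is the identity matrix.

The conditional fourth moments of the summands add up to at most $CR^{-2}\sum_r(1+m_r+m_r')^{12}=o_p(1)$. By Lyapunov's theorem, $(Z(m),Z(m'))$ converges to a pair of independent standard normal variables.

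Thus $P^*\{\sqrt R(\hat\tau^*-\hat\tau)\le s_Nx\}$ has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. It converges in probability to $\Phi(x)$, and the convergence is uniform by monotonicity. ∎

## S3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Under unit-level assignment, $nv_N=V$ and $ns_N^2=V+nd_M\sigma_\alpha^2Ec_r^2$. The distributional statements follow from Theorem 1.

If $nd_M\to0$, then $M\to\infty$ and both laws converge to $N(0,V)$. Otherwise, $nd_M\to\ell\in(0,\infty]$ along a subsequence. If $\ell$ is finite, then $M\to\infty$ and the two normal limits differ. If $\ell=\infty$, the bootstrap distribution function tends to $1/2$ at every fixed point, while the true law is tight. Consistency is therefore equivalent to $nd_M\to0$, and Theorem 1(iii) gives the thresholds.

The matching estimator of the average treatment effect is $\hat p\,\hat\tau(m)-(1-\hat p)\hat\tau'(m)$. Here $\hat p$ is the treated fraction of the resample, and primes denote quantities with the two arms exchanged. If $n_{ra}$ is the number of units of cluster $r$ in arm $a$, then
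$$
\hat p-p=N^{-1}\sum_rm_r(qn_{r1}-pn_{r0})+o_p(N^{-1/2}).
$$
The expansions of Section S2 thus hold with $c_r\alpha_r$ replaced by $(p-q)c_r\alpha_r$, and with $\Psi_r$ replaced by
$$
p\Psi_r-q\Psi_r'+(\tau+\tau')(qn_{r1}-pn_{r0})/n .
$$
The latter is centered compound Poisson given $(c_r,\alpha_r)$. It has variance $V''/n$ for a constant $V''>0$, and fourth moment $O(n^{-2})$. Since $p\ne q$, the argument of Section S2 gives a normal bootstrap approximation with variance $V''+(p-q)^2nd_M\sigma_\alpha^2Ec_r^2$. The thresholds follow as before. ∎

*Proof of Theorem 3.* The formula for the limit follows from $t_rc_r=0$. If $M\to\infty$, then $s_N^2/v_N\to1$. By Theorem 1, it remains to show that $2\kappa_M-d_M>0$ for each $M$.

Put $g(x)=x+\nu\gamma_F(x)$, so that $2\kappa_M-d_M=E\{\delta_F(\zeta)g(\zeta)\}$. By (S7), $g$ is strictly increasing and $\gamma_F(x)/x$ is nonincreasing. Hence there is an integer $x_0$ with $\delta_F(x)\le0$ for $x\le x_0$ and $\delta_F(x)>0$ for $x>x_0$. Since $E\delta_F(\zeta)=0$,
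$$
2\kappa_M-d_M=E\big[\delta_F(\zeta)\{g(\zeta)-g(x_0)\}\big]>0 .
$$
For $M=1$ we have $\gamma_F(x)=1\{x\ge1\}$, so $2\kappa_1-d_1=2-\nu$. Equal expected sizes give $Et_r^2=1/p$ and $Ec_r^2=1/q$. The limit is then $1-p(2-\nu)=q+p/(\mathrm e-1)$. ∎

## S4 Proofs of Theorems 4 and 5

*A common lower bound.* Consider a $b$-out-of-$R$ resample under unit-level assignment. Choose an integer $x_0\ge2$ with $x_0^2=o(b)$, and let $I=\{r:m_r=x_0,\ c_r\ge1\}$. Note that $P(c_r\ge1)>0$. The multinomial formula gives
$$
P(m_1=x_0)\sim\mathrm e^{-b/R}\frac{(b/R)^{x_0}}{x_0!},\qquad P(m_1=m_2=x_0)\sim P(m_1=x_0)^2 .
$$
By Chebyshev's inequality, $|I|/E|I|\stackrel p\to1$ whenever $E|I|\to\infty$. Suppose that

(a) $\delta_{F_N}(x_0)\ge1/C$ with probability tending to one, and

(b) $E|I|/(1+M^2b/n)\to\infty$.

Condition on all the $(c_r,m_r)$ and on the $\alpha_r$ with $r\notin I$. By the Berry–Esseen theorem, $\sum_{r\in I}c_r\alpha_r$ falls in any given interval of length $y$ with probability at most $C(1+y)/\sqrt{|I|}$. Also, $\sum m_rc_r\le Cb$. On the event in (a), the conditional probability that $|\Delta|\le xM/\sqrt{nb}$ is therefore at most
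$$
C\big(1+xM\sqrt{b/n}\big)/\sqrt{|I|}.
$$
By (b), this is $o_p(1)$ for each fixed $x$. Combining this with (S3) and $\hat\tau-\tau=O_p(N^{-1/2})$ gives $\sqrt{nb}\,|\hat\tau(m)-\hat\tau|\stackrel p\to\infty$. Markov's inequality then yields $P^*\{\sqrt{nb}\,|\hat\tau(m)-\hat\tau|\le x\}\stackrel p\to0$.

*Proof of Theorem 4(i).* Take $b=R$ and $x_0=\lceil1.6M\rceil+1$. Since $\gamma_{F_N}\le M$ and $\nu_N\stackrel p\to\nu<1.6$, condition (a) holds for every tie rule. Also $x_0!\le n^{0.8+o(1)}$, so $E|I|\ge Rn^{-0.8-o(1)}$. Since $n=O(R)$, we have $x_0^2=o(R)$ and $1+M^2R/n\le Rn^{-1+o(1)}$. This proves (b). ∎

*Proof of Theorem 4(ii).* Let $\bar x$ be the mean of $x_1,\dots,x_M$, and let $\bar x_{-l}$ be the mean with $x_l$ omitted. For i.i.d. $\xi_l$ from $F$, define
$$
\phi(x)=\nu^{-1}E\big[(\xi_1-\bar\xi_{-1})1\{\bar\xi>2\}\mid\xi_1=x\big],\qquad z(x)=\phi(x)1\{x\le M/4\}.
$$
The tie rule is
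$$
\omega_l=\frac1M\Big[1+\frac{x_l-\bar x_{-l}}{\nu}1\{\bar x\le2\}+z(x_l)-\frac1{M-1}\sum_{j\ne l}z(x_j)\Big]. \tag{S9}
$$

These weights sum to one, and they are equal when all $x_l=1$. If $\xi_1\le M/4$ and $\bar\xi>2$, then $\bar\xi_{-1}>1.75>\nu$. The Chernoff and Cauchy–Schwarz inequalities give $\sup|z|\le C\mathrm e^{-M/C}$. When $\bar x\le2$, we have $x_l-\bar x_{-l}\ge-M/(M-1)$. Since $\nu>1$, the weights are nonnegative for large $M$.

We next bound the imbalance. Exchangeability gives $E\phi(\xi_1)=0$, and (S9) gives $\gamma_F(x)=x/\nu-\phi(x)+z(x)-Ez(\xi_1)$. Thus, for $x\ge1$,
$$
\delta_F(x)=\nu\big[\phi(x)1\{x>M/4\}-E\{\phi(\xi_1);\xi_1>M/4\}\big].
$$
Since $|\phi(x)|\le x+1$,
$$
\sum_x\frac{\delta_F(x)^2}{x!}\le C\sum_{x>M/4}\frac{x^2}{x!}=n^{-5/4+o(1)} .
$$
Coupling the coordinates in the definition of $\gamma_G$ shows that $\sup_x|\delta_{F_N}(x)-\delta_F(x)|\le CM^2\|F_N-F\|$. This is $o_p(n^{-1/2})$ by (S4) and $n=O(R^a)$. As $P(m_r=x)\le1/x!$, we obtain $R^{-1}\sum_r\delta_{F_N}(m_r)^2=o_p(1/n)$. Hence $\Delta=o_p(N^{-1/2})$.

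It remains to verify the hypothesis of Lemma 4 with $L=M$. Condition on $\mathcal G$, and put $\beta=M/\{(M-1)\nu\}$ and $\omega_l^\circ=\{1+\beta(\xi_l-\bar\xi)\}/M$. Then
$$
|\omega_l-\omega_l^\circ|\le C\big(\bar\xi\,1\{\bar\xi>2\}+\sup|z|\big).
$$
By (S4) and Chernoff's bound, the conditional $L^4$ norm of the right side is exponentially small in $M$, with probability tending to one. Moreover,
$$
\sum_l\omega_l^\circ e_l-\bar\alpha_c-\frac{H_M}{\nu_NM}
=(1-\beta\bar\xi)\cdot\frac1M\sum_l(e_l-\bar\alpha_c)+\Big(\beta-\frac1{\nu_N}\Big)\frac{H_M}{M}.
$$
Here $\beta-1/\nu_N=O_p(1/M)$ and $E(e_l\mid\mathcal G)-\bar\alpha_c=O_p(R^{-1/2})$. Each factor in the first product therefore has conditional $L^4$ norm $O_p(M^{-1/2})$. The last term has conditional $L^2$ norm $O_p(M^{-3/2})$. The left side of (S8) is thus $O_p(M^{-2})$.

Lemma 4 now gives $\hat\tau^*-\hat\tau=R^{-1}\sum_r(m_r-1)\Psi_r+o_p(N^{-1/2})$. The two-copy argument of Section S2, with $\delta_F$ replaced by zero, and Theorem 1(i) prove consistency. ∎

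*Proof of Theorem 5(i).* Pass to a subsequence on which $b/R\to\ell\in[0,1]$.

If $\ell>0$, then $\nu_N\stackrel p\to\ell/(1-\mathrm e^{-\ell})<1.6$. The fixed integer $x_0=\lceil1.6M\rceil+1$ satisfies (a). Since $E|I|$ has order $R$, it also satisfies (b).

If $\ell=0$, then $E\sum_rm_r1\{m_r\ge2\}\le b^2/R=o(b)$. Hence $F_N$ converges to the point mass at one and $\nu_N\stackrel p\to1$. Direct calculation gives
$$
\delta_{F_N}(2)\stackrel p\to\frac1M\quad\text{under Rule B},\qquad
\delta_{F_N}(2)\stackrel p\to\frac{2}{M(M+1)}\quad\text{under Rule K}.
$$
Thus $x_0=2$ satisfies (a). Here $E|I|$ has order $b^2/R$, so (b) follows from $b^2/R\to\infty$ and $bn/R\to\infty$. ∎

*Proof of Theorem 5(ii).* For a half sample $\Delta=0$. Under either stated condition, Lemma 4 gives
$$
\hat\tau(m)-\hat\tau=R^{-1}\sum_r(2m_r-1)\Psi_r+o_p(\sqrt{v_N/R}).
$$
The multipliers $2m_r-1$ are independent symmetric signs. The two-copy argument of Section S2 gives a standard normal limit after scaling by $\sqrt{R/v_N}$. This agrees with the limit in Theorem 1(i). ∎
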